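# On the Topology of Stabilizing Feedback Gains under a Pole Margin: Bounds Independent of the Order of the Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of stabilizing static output feedback gains of a linear time-invariant (LTI) plant can have more and more connected components as the order of the plant grows. We show that the number of components containing a gain with a prescribed pole margin is bounded independently of the order, once the numbers $m$ of inputs and $p$ of outputs are fixed. For discrete time single-input-single-output (SISO) plants, the largest possible number of stabilizing intervals that contain a gain with spectral radius below $r<1$ is exactly $\lceil \pi/(\pi-4\arctan r)\rceil$. For any fixed $m$ and $p$, the corresponding maximum is $\Theta((1-r)^{-mp})$. In continuous time, for damping ratios above $\zeta$ and natural frequencies in a band of ratio $\Omega\ge2$, it is $\Theta((\zeta^{-1}\log\Omega)^{mp})$. The upper bounds extend to homology in all degrees. For single-input discrete time plants and $r$ below a threshold depending only on $p$, the gains with spectral radius below $r$ lie in $p+1$ convex sets of stabilizing gains, and $p+1$ is optimal.

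## I. Introduction

A policy search that moves continuously through stabilizing gains stays in the connected component where it starts. The number of components therefore indicates how many initializations such a search may need. It is natural to ask whether this number must be large for a plant of high order that has only a few sensors and actuators.

Bu, Mesbahi and Mesbahi [1] proved that a SISO plant with $n$ states has at most $\lceil n/2\rceil$ stabilizing intervals. Bounds of this kind also appear in the work of Gryazina and Polyak on D-decomposition [3]. For structured gains, Feng and Lavaei [4] and the authors of [2] constructed exponentially many components. For $m$ inputs and $p$ outputs, the Routh–Hurwitz inequalities and real algebraic geometry [8] give an upper bound $n^{O(mp)}$. Zheng, Tang and Li [5] obtained a bound of two for dynamic controllers, but those controllers have the full order $n$. The static stabilization problem itself has recently been shown to be computationally hard [6], [7].

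These counts treat all components alike, including those in which every gain is barely stabilizing. Here we count the components that contain a gain with a prescribed pole margin. Paths between gains are only required to be stabilizing. We assume no bound on the order of the plant, on its coefficients, on the gains, or on the closed-loop transients.

We show that the order then disappears from the problem. In discrete time, let $0<r<1$, and count the components that contain a gain with closed-loop spectral radius below $r$. For SISO plants, the maximum over all orders is exactly
$$\nu(r)=\left\lceil\frac{\pi}{\pi-4\arctan r}\right\rceil \tag{1}$$
(Theorem V.1). Thus at most $15$ stabilizing intervals of any plant contain a gain with spectral radius below $0.9$. For fixed $m$ and $p$ the maximum is $\Theta((1-r)^{-mp})$ (Theorem V.2). For a single input and $r$ small in terms of $p$, it is exactly $p+1$ (Theorem V.3).

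Continuous time needs a separate statement, because a decay rate can be changed by rescaling time. There we prescribe a damping ratio $\zeta$ and a frequency band of ratio $\Omega\geq 2$. For fixed $m$ and $p$ the maximum is $\Theta((\zeta^{-1}\log\Omega)^{mp})$ (Theorem IV.1). In both time domains the dependence on the margin is sharp. The constants in our upper bounds grow rapidly with $m$ and $p$, and we do not claim that they are optimal.

The proofs rest on two facts. The closed-loop characteristic polynomials span a space whose dimension does not depend on $n$, and the zero-free members of such a space fall into boundedly many clusters. The second fact goes back to Bloch and Cartan [9]; see [10] for effective estimates and [11] for recent progress. We use it to place a set of low algebraic complexity between the gains with a margin and the stabilizing gains. Bounding topology through such an intermediate set is an idea used by Yomdin [14]. Omitted values of analytic functions have earlier been used for the gain margin problem [12] and for simultaneous stabilization [13]. To our knowledge, they have not been used to bound the topology of a stabilizing set.

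§II fixes notation and records the results that we cite. §III develops upper bounds and constructions for a general pole region. §IV and §V apply them to Hurwitz and Schur stabilizing gains, and §VI concludes.

## II. Notation and Preliminaries

We write $\mathbb D$ for the open unit disk, $\mathbb H_-$ for the open left half-plane, and $\hat{\mathbb C}$ for the Riemann sphere. The Wronskian is denoted by $\operatorname{Wr}$. The letters $c,c_1$ and the constants implied by $O(\cdot)$ are absolute, and $c$ may change between statements.

A plant is a real triplet $(A,B,C)$ with $n$ states, $m$ inputs and $p$ outputs. For $K\in\mathbb R^{m\times p}$ put $\chi_K(\lambda)=\det(\lambda I-A+BKC)$. Throughout,
$$d=mp,\qquad \mu=\min(m,p),\qquad N=\binom{m+p}{m}.$$
For an open set $E\subset\mathbb C$, let
$$\mathcal G(E)=\{K:\text{ all roots of }\chi_K\text{ lie in }E\}.$$
The Hurwitz and Schur stabilizing sets are $\mathcal H=\mathcal G(\mathbb H_-)$ and $\mathcal S=\mathcal G(\mathbb D)$.

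For $X\subset Y$, let $\beta_0(X,Y)$ be the number of path components of $Y$ that meet $X$. Let $\beta(X,Y)$ be the sum over $j$ of the ranks of the maps $H_j(X;\mathbb Q)\to H_j(Y;\mathbb Q)$. Then $\beta_0\le\beta$. If $X\subset W\subset Y$, these maps factor through the homology of $W$, so $\beta(X,Y)$ is at most the sum of the Betti numbers of $W$.

**Observation II.1.** *The polynomials $\chi_K$ span a complex space of dimension at most $N$, and $K\mapsto\chi_K$ is a polynomial map of degree at most $\mu$.*

*Proof.* With $G=C(\lambda I-A)^{-1}B$ we have $\chi_K=\chi_0\det(I+KG)$. By the Cauchy–Binet formula, this is a linear combination of the minors of $K$, including the empty one, with coefficients independent of $K$. There are $\sum_j\binom mj\binom pj=N$ such minors. ∎

**Theorem II.2** ([8, Ch. 7]). *A family of $s\ge1$ real polynomials of degree at most $e\geq1$ on $\mathbb R^d$ realizes at most $(cse)^d$ sign patterns. Any set obtained by unions and intersections from non-strict inequalities in these polynomials has Betti numbers summing to at most $(cse)^d$.*

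The same bound holds when all the inequalities are strict. Indeed, replace each $P>0$ by $P\ge\eta$. The resulting sets increase as $\eta\downarrow0$, and every compact subset of the original set lies in one of them. Its homology is therefore the direct limit of theirs.

**Theorem II.3** (Mukhin, Tarasov and Varchenko [15]). *If the Wronskian of linearly independent complex polynomials has only real roots, then their span has a basis of real polynomials.*

The Wronskian can be read as a pole placement map [16], which gives the following known consequence.

**Corollary II.4.** *There is a plant $(A_1,B_1,C_1)$ with $m$ inputs, $p$ outputs and $d$ states such that any $d$ real numbers form the spectrum of $A_1-B_1KC_1$ for some real $K$.*

*Proof.* The Wronski map sends $m$-dimensional spaces of polynomials of degree less than $m+p$ to the projective space of polynomials of degree at most $d$. It is a finite morphism between projective varieties of dimension $d$, so it is onto. A space whose Wronskian has degree $d$ has a unique basis
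$$f_i(w)=w^{p+i-1}+\sum_{j=1}^pK_{ij}w^{j-1},\qquad 1\le i\le m.$$
By Theorem II.3, $K$ is real when the roots of the Wronskian are real.

Write the Wronski matrix of this basis as $Y(w)+KX(w)$. Then $\det Y$ is a nonzero multiple of $w^d$, and the entries of $XY^{-1}$ are multiples of negative powers of $w$. Every minor of $XY^{-1}$ becomes a polynomial when multiplied by $\det Y$. Hence a minimal realization of $XY^{-1}$ has order $n_1\le d$, and its closed-loop polynomial is a constant times $w^{n_1-d}\operatorname{Wr}(f_1,\dots,f_m)$. Choosing a Wronskian that does not vanish at $0$ shows that $n_1=d$. ∎

## III. Properties of Gains that Confine the Poles to a Region

In this section $U$ is $\mathbb H_-$ or $\mathbb D$, and $E$ is an open subset of $U$. We first study zero-free functions. We then bound $\beta(\mathcal G(E),\mathcal G(U))$ from above, and finally construct plants for which $\beta_0$ is large.

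### A. Zero-free functions in a linear space

We begin with a standard estimate.

**Proposition III.1.** *Let $0<\delta<R\le1$. Suppose that $v$ is holomorphic on $R\mathbb D$, that $|v|\le1$, and that $|v(a)|\ge e^{-X}$ at a point with $|a|\le R-\delta$. Let $\Delta$ be a disk of radius $\delta$ whose concentric double $2\Delta$ lies in $R\mathbb D$. Then the mean of $-\log|v|+|v'/v|$ over $\Delta$ is at most $cX\delta^{-5}$.*

*Proof.* The function $u=-\log|v|$ is nonnegative and superharmonic. The map $T(z)=R(z-a)/(R^2-\bar az)$ sends $R\mathbb D$ onto $\mathbb D$, and $|T'|\ge\delta/2$. The area mean inequality for $u\circ T^{-1}$ gives $\int_{R\mathbb D}u\le4\pi X\delta^{-2}$. So the mean of $u$ over $\Delta$ is at most $Y=4X\delta^{-4}$, and $u(a')\le Y$ at some $a'\in\Delta$.

A Blaschke factor of $2\Delta$ with its zero in $\frac32\Delta$ has modulus at most $10/11$ at $a'$. Hence $v$ has $O(Y)$ zeros in $\frac32\Delta$. Divide $v$ by their factors. The quotient $v_1$ is bounded by $1$, has no zero in $\frac32\Delta$, and satisfies $|v_1(a')|\ge e^{-Y}$. Harnack's inequality gives $|v_1'/v_1|=O(Y/\delta)$ on $\Delta$. For each factor, the modulus of the logarithmic derivative has mean $O(1/\delta)$ over $\Delta$. Adding these bounds proves the claim. ∎

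With an unspecified constant, the next lemma follows from Cartan's theorem [9]. We give a proof by the classical Wronskian method in order to keep track of the constant.

**Lemma III.2.** *Let $q\ge2$ and $L_q=(c_1q)^{21q}$, where $c_1$ is sufficiently large. Let $f_1,\dots,f_q$ be holomorphic and zero-free near $\overline{\mathbb D}$, and put $g_j=f_j'/f_j$. If*
$$\max_{|z|\le1/2}|g_i-g_j|\ge L_q\qquad\text{for all }i\ne j,$$
*then $f_1,\dots,f_q$ are linearly independent.*

*Proof.* For $J\subset\{1,\dots,q\}$ define
$$D_J=\frac{\operatorname{Wr}(f_j:j\in J)}{\prod_{j\in J}f_j},\qquad M_J(t)=\max_{i,j\in J}\ \max_{|z|\le t}|g_i-g_j|,$$
with $D_\emptyset=1$. Neither quantity changes when all the $f_j$ are divided by one zero-free function. Put $t_s=\frac12+\frac s{2q}$. We prove by induction on $s=|J|$ that
$$\max_{|z|\le t_s}|D_J|\ge\exp\!\big(-M_J(t_s)^{s/q}\big). \tag{2}$$
The case $s=q$ gives the lemma. For $s=1$ we have $D_J=1$, so let $s\ge2$.

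*Choice of a radius.* Put $\eta=1/(7q)$. Starting from $t=t_{s-1}$, replace $t$ by $t+20M_J(t)^{-\eta}$ as long as doing so more than doubles $M_J$. These steps, including the last one tested, have total length at most
$$20\sum_{l\ge0}(2^lL_q)^{-\eta}\le\frac{280q}{(c_1q)^3}<\frac1{2q}.$$
Since $M_J(t_s)$ is finite, the process stops. We obtain $t\ge t_{s-1}$ such that, with $M=M_J(t)$ and $\delta=M^{-\eta}\le(c_1q)^{-3}$,
$$t+20\delta\le t_s,\qquad M_J(t+20\delta)\le2M.$$

*An upper bound.* Divide the $f_j$, $j\in J$, by one of them, so that $|g_j|\le2M$ for $|z|\le t+20\delta$. Let $R=t+10\delta$. Cauchy's estimate on circles of radius $1/M$ gives
$$|f_j^{(l)}/f_j|\le e^2\,l!\,M^l\le M^{2q-1}\qquad(|z|\le R,\ l<q).$$
Therefore, for every $I\subset J$ and $|z|\le R$,
$$|D_I|\le M^{2q^2}=\delta^{-14q^3}\le\exp(\delta^{-2}). \tag{3}$$

*Choice of a point.* Choose $i,j\in J$ and $w$ with $|w|\le t$ and $|g_i(w)-g_j(w)|=M$. Let $\Delta$ be the disk of radius $\delta$ about $w$. The Schwarz lemma on the disk of radius $20\delta$ about $w$ gives $|g_i-g_j|\ge M/2$ on $\Delta$.

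Put $P=D_{J\setminus\{i\}}$ and $Q=D_{J\setminus\{j\}}$. By the induction hypothesis, each has modulus at least $\exp(-\delta^{-7(s-1)})$ somewhere in $|z|\le t$. By (3), Proposition III.1 applies to $Pe^{-\delta^{-2}}$ and $Qe^{-\delta^{-2}}$ with $X=2\delta^{-7(s-1)}$. For large $c_1$, the sum of the two means is at most $\delta^{1-7s}$. Hence at some $z\in\Delta$,
$$|PQ|\ge\exp(2\delta^{-2}-\delta^{1-7s}),\qquad |P'/P|+|Q'/Q|\le\delta^{1-7s}\le\delta M\le M/4.$$

*Conclusion.* Jacobi's identity for Wronskians reads
$$D_J\,D_{J\setminus\{i,j\}}=\pm PQ\,\big(g_j-g_i+P'/P-Q'/Q\big).$$
At $z$ the bracket has modulus at least $M/4\ge1$. Using (3), we get
$$|D_J(z)|\ge\exp(-\delta^{-7s})=\exp(-M^{s/q}).$$
Since $|z|\le t_s$ and $M\le M_J(t_s)$, this proves (2). ∎

From now on, put
$$\varepsilon=\varepsilon_N=\frac1{4L_{N+1}},\qquad\text{so that}\quad \varepsilon\ge N^{-cN}.$$

**Lemma III.3.** *Let $V$ be a complex space of polynomials of dimension at most $N$. There are at most $4N$ convex cones in $V$, each defined by one real-linear and one real-quadratic strict inequality, with the following properties.*

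*(a) Every $f\in V$ without zeros in $\overline{\mathbb D}$ lies in one of the cones.*

*(b) No member of a cone has a zero in $\varepsilon\overline{\mathbb D}$.*

*For the functions with $f(0)=1$, at most $N$ of the cones suffice in (a).*

*Proof.* Choose a maximal family of members of $V$ that have no zero in $\overline{\mathbb D}$ and whose logarithmic derivatives differ pairwise by at least $L_{N+1}$ in the maximum norm on $|z|\le\frac12$. By Lemma III.2, it has at most $N$ members $f_l$. Normalize them by $f_l(0)=1$. Let $\|\cdot\|$ be the root mean square on the circle $|z|=2\varepsilon$, and define
$$\Gamma_{l,\sigma}=\{f\in V:\ \|f/f_l-f(0)\|<\operatorname{Re}(\sigma f(0))\},\qquad\sigma\in\{\pm1,\pm\mathrm i\}.$$
These are convex cones of the stated form.

If $f$ has no zero in $\overline{\mathbb D}$, maximality gives an $l$ with $|(\log(f/f_l))'|<L_{N+1}$ on $|z|\le\frac12$. On $|z|=2\varepsilon$ we then have
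$$|f/f_l-f(0)|\le(e^{1/2}-1)|f(0)|<|f(0)|/\sqrt2.$$
So $f\in\Gamma_{l,\sigma}$ for some $\sigma$, and $\sigma=1$ works if $f(0)=1$.

Now let $f\in\Gamma_{l,\sigma}$. Applying the Cauchy–Schwarz inequality to the Taylor series gives, on $\varepsilon\overline{\mathbb D}$,
$$|f/f_l-f(0)|\le\|f/f_l-f(0)\|/\sqrt3<|f(0)|.$$
This proves (b). ∎

### B. An upper bound that does not involve the order

A *test map* for $E$ is a map $h(z)=\lambda_0+Rz$ or $h(z)=R/z$, with $R>0$, such that $h(\overline{\mathbb D})$ does not meet $E$. Its *core* is $h(\varepsilon\overline{\mathbb D})$.

**Theorem III.4.** *Suppose that $\mathbb C\setminus U$ is covered by the cores of $\tau$ test maps for $E$. Then every plant with $m$ inputs and $p$ outputs, of any order, satisfies*
$$\beta(\mathcal G(E),\mathcal G(U))\le(cN\mu\tau)^d.$$
*If $\mu=1$, then $\mathcal G(E)$ is covered by at most $(cN\tau)^d$ convex subsets of $\mathcal G(U)$.*

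*Proof.* For a test map $h$, put $f_K^h(z)=\chi_K(\lambda_0+Rz)$ or $f_K^h(z)=(z/R)^n\chi_K(R/z)$, according to its type. In the second case $f_K^h(0)=1$. By Observation II.1, these polynomials span a space of dimension at most $N$. Let $\Gamma_1^h,\Gamma_2^h,\dots$ be the cones that Lemma III.3 provides for this space, and set
$$W=\bigcap_h\ \bigcup_l\ \{K:f_K^h\in\Gamma_l^h\}.$$

If $K\in\mathcal G(E)$, no $f_K^h$ vanishes on $\overline{\mathbb D}$, so $K\in W$. If $K\in W$, then $\chi_K$ has no root in any core, so $K\in\mathcal G(U)$. Thus
$$\mathcal G(E)\subset W\subset\mathcal G(U).$$
The set $W$ is defined by at most $8N\tau$ strict inequalities of degree at most $2\mu$. Theorem II.2 now gives the first claim.

Let $\mu=1$. Then $K\mapsto f_K^h$ is affine, so each set $\bigcap_h\{K:f_K^h\in\Gamma^h_{l(h)}\}$ is a convex subset of $W$. Given $K\in W$, choose every index $l(h)$ as small as possible subject to $f_K^h\in\Gamma^h_{l(h)}$. This choice depends only on the signs at $K$ of the defining polynomials. By Theorem II.2, at most $(cN\tau)^d$ choices occur. ∎

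**Remark III.5.** If $K$ is restricted to an affine subspace of dimension $d'\ge1$, the same proof gives the bounds with exponent $d'$. This covers decentralized gains. Dynamic controllers of a fixed order $n_c$ are covered by the usual state augmentation, with $m+n_c$ and $p+n_c$ in place of $m$ and $p$.

### C. Plants with many components

Let $E\subset U$ now be a bounded Jordan domain that is symmetric about the real axis, and put $Z=\mathbb C\setminus\overline U$. Let $\psi:\hat{\mathbb C}\setminus\overline E\to\mathbb D$ be the conformal map with $\psi(\infty)=0$ that commutes with conjugation and sends the upper half of its domain to the upper half-disk.

The *cap* of an arc of $\partial\mathbb D$ is the open region between the arc and the hyperbolic geodesic that joins its endpoints. Equivalently, it is the set where the arc has harmonic measure greater than $\frac12$.

**Proposition III.6.** *Suppose that the upper unit semicircle is divided into $q-1\ge2$ arcs, and that the cap of each arc meets $\psi(Z)$. Then some SISO plant has $\beta_0(\mathcal G(E),\mathcal G(U))\ge q$.*

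*Proof.* The $q-1$ geodesics and the diameter $(-1,1)$ bound an ideal $q$-gon. Map it conformally onto the upper half-plane by a function $\varphi$, so that $0$ goes to $\infty$ and the vertices go to points $0=k_1<\dots<k_q$. The reflected copies of the polygon tile $\mathbb D$. By Schwarz reflection, as in the construction of the modular function, $\varphi$ extends to a meromorphic function on $\mathbb D$. This extension commutes with conjugation and omits $k_1,\dots,k_q$.

Choose $\theta\in(0,1)$ such that $\theta\psi(Z)$ still meets every cap. This set is connected and contains real points, so it meets each of the $q-1$ geodesics. Hence there are $\lambda_j\in Z$ with
$$\kappa_j:=\varphi(\theta\psi(\lambda_j))\in(k_j,k_{j+1}),\qquad 1\le j<q.$$
The function $G=-1/\varphi(\theta\psi)$ is continuous on $\hat{\mathbb C}\setminus E$, holomorphic in the interior of that set, and zero at $\infty$. Each $1+k_jG$ has no zero outside $E$, whereas $1+\kappa_jG$ vanishes at $\lambda_j$.

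Fix a real point $e\in E$. By Mergelyan's theorem, $G$ is a uniform limit on $\hat{\mathbb C}\setminus E$ of polynomials in $1/(\lambda-e)$. We may take them real and without constant term. Let $\tilde G$ be a close approximant. Then $1+k_j\tilde G$ still has no zero outside $E$, and $1+\kappa_j\tilde G$ has a zero in $Z$ by Rouché's theorem.

A minimal realization of $\tilde G$ has $\chi_k=(\lambda-e)^n(1+k\tilde G)$. So $k_j\in\mathcal G(E)$ and $\kappa_j\notin\mathcal G(U)$, which proves the claim. ∎

To pass to several inputs and outputs, we interconnect identical copies of a SISO plant, as in [17].

**Proposition III.7.** *Suppose that a SISO plant $(A_0,B_0,C_0)$ has $\beta_0(\mathcal G(E),\mathcal G(U))\ge q\ge d$. Then some plant with $m$ inputs and $p$ outputs has*
$$\beta_0(\mathcal G(E),\mathcal G(U))\ge\binom qd\ge(q/d)^d.$$

*Proof.* For the SISO plant, choose $k_1<\kappa_1<k_2<\dots<k_q$ with $k_j\in\mathcal G(E)$ and $\kappa_j\notin\mathcal G(U)$. Using the plant of Corollary II.4, set
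$$A=I\otimes A_0-A_1\otimes B_0C_0,\qquad B=-B_1\otimes B_0,\qquad C=C_1\otimes C_0.$$
Then $A-BKC=I\otimes A_0-M_K\otimes B_0C_0$, where $M_K=A_1-B_1KC_1$. Triangularizing $M_K$ shows that the closed-loop spectrum is the union of the spectra of $A_0-wB_0C_0$ over the eigenvalues $w$ of $M_K$.

For each $d$-element set $J\subset\{1,\dots,q\}$, choose a real gain $K_J$ such that $M_{K_J}$ has spectrum $\{k_j:j\in J\}$. Then $K_J\in\mathcal G(E)$.

Let $I_j$ be the component of $\mathbb R\setminus\{\kappa_1,\dots,\kappa_{q-1}\}$ that contains $k_j$. Let $\mathcal O_J$ be the set of $K\in\mathcal G(U)$ for which $M_K$ has an eigenvalue in each $I_j$, $j\in J$. These are then all the eigenvalues of $M_K$, and they are simple.

The set $\mathcal O_J$ is open, because simple real eigenvalues of a real matrix stay real under small real perturbations. It is closed in $\mathcal G(U)$, because no $\kappa_j$ is an eigenvalue of $M_K$ for $K\in\mathcal G(U)$. The sets $\mathcal O_J$ are disjoint and $K_J\in\mathcal O_J$. Hence the gains $K_J$ lie in different components. ∎

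All our examples can be taken controllable and observable. When $\mathcal G(E)$ is nonempty, every hidden mode lies in $E$, so removing these modes changes neither $\mathcal G(E)$ nor $\mathcal G(U)$.

## IV. Properties of Hurwitz Stabilizing Feedback Gains

A decay rate alone does not limit the number of components in continuous time. Multiplying $A$ and $B$ by a large positive number leaves $\mathcal H$ unchanged, and it gives any finitely many stabilizing gains an arbitrarily large decay rate. We therefore use the usual design region. For $0<\zeta<1$ and $\Omega\ge2$, let
$$E_{\zeta,\Omega}=\{\lambda:\ \operatorname{Re}\lambda<-\zeta|\lambda|,\ \ 1<|\lambda|<\Omega\},\qquad\mathcal H_{\zeta,\Omega}=\mathcal G(E_{\zeta,\Omega}).$$
Any frequency band of ratio $\Omega$ reduces to this one by rescaling time.

**Theorem IV.1.** *Let $0<\zeta<1$ and $\Omega\ge2$.*

*(a) Every plant with $m$ inputs and $p$ outputs, of any order, satisfies*
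$$\beta(\mathcal H_{\zeta,\Omega},\mathcal H)\le\Big(N^{cN}\,\frac{\log\Omega}{\zeta}\Big)^{mp}.$$
*If $\mu=1$, at most this many convex subsets of $\mathcal H$ suffice to cover $\mathcal H_{\zeta,\Omega}$.*

*(b) Some plant with $m$ inputs and $p$ outputs satisfies*
$$\beta_0(\mathcal H_{\zeta,\Omega},\mathcal H)\ge\Big(\frac1{4\pi mp}\,\frac{\log\Omega}{\zeta}\Big)^{mp}.$$

*Proof.* Write $E=E_{\zeta,\Omega}$.

(a) The cores of the test maps $z$ and $\Omega/z$ cover $|\lambda|\le\varepsilon$ and $|\lambda|\ge\Omega/\varepsilon$. If $\operatorname{Re}\lambda\ge0$ and $\lambda'\in E$, then
$$|\lambda-\lambda'|>\operatorname{Re}\lambda+\zeta|\lambda'|\ge\operatorname{Re}\lambda+\zeta|\lambda|-|\lambda-\lambda'|.$$
So the closed disk of radius $(\operatorname{Re}\lambda+\zeta|\lambda|)/2$ about $\lambda$ avoids $E$.

The rest of the closed right half-plane is covered by $O(\log(\Omega/\varepsilon^2))$ half-annuli $a\le|\lambda|\le2a$. Divide each of them into the pieces
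$$s\le\operatorname{Re}\lambda+\zeta a\le2s,\qquad s=2^j\zeta a\le3a,\quad j\ge0.$$
A piece lies in a rectangle with sides $s$ and $4a$. It is covered by $O(\varepsilon^{-2}a/s)$ disks of radius $\varepsilon s/2$ centered in it, and these disks are cores. Summing over $j$ and over the half-annuli gives $\tau=O(\varepsilon^{-3}\zeta^{-1}\log\Omega)$. Now apply Theorem III.4.

(b) Let $\alpha=\arcsin\zeta$. The sector $\Sigma=\{|\arg\lambda|<\frac\pi2+\alpha\}$ lies outside $\overline E$. The upper straight edge of $E$ contains $\ell=\lfloor(\log\Omega)/(4\alpha)\rfloor$ nonoverlapping segments
$$J_j=\{te^{\mathrm i(\pi/2+\alpha)}:\ |\log(t/\omega_j)|\le2\alpha\}.$$

Put $\gamma=\pi/(\pi+2\alpha)$ and $a=\gamma\alpha<\pi/4$. The map $\lambda\mapsto(\omega_je^{\mathrm i(\pi/2+\alpha)}/\lambda)^\gamma$ sends $\Sigma$ onto the upper half-plane. It sends $J_j$ to $[e^{-2a},e^{2a}]$ and $\mathrm i\omega_j$ to $e^{\mathrm ia}$. This last point lies inside the semicircle over that interval, because
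$$\cos a\,\cosh2a\ge(1-a^2/2)(1+2a^2)>1.$$
So $J_j$ has harmonic measure greater than $\frac12$ in $\Sigma$ at $\mathrm i\omega_j$, and hence also at a nearby point of the open right half-plane. The harmonic measure of $J_j$ can only increase when $\Sigma$ is replaced by $\hat{\mathbb C}\setminus\overline E$. Therefore the cap of $\psi(J_j)$ meets $\psi(Z)$.

Put $q=\ell+1$, so that $q\ge(\log\Omega)/(2\pi\zeta)$. If $q\ge\max(3,d)$, enlarge the arcs $\psi(J_j)$ until they divide the upper semicircle, and apply Propositions III.6 and III.7. Otherwise $q\le2d$ and the claimed bound is at most $1$. It then holds for any plant with all its poles in $E$. ∎

Part (b) shows that neither the damping constraint nor the frequency constraint can be dropped.

## V. Properties of Schur Stabilizing Feedback Gains

In discrete time a decay rate is enough. For $0<r<1$, let $\mathcal S_r=\mathcal G(r\mathbb D)$ be the set of gains with closed-loop spectral radius below $r$. This set is itself the stabilizing set of a rescaled plant, so its own number of components has no bound independent of $n$. Our bounds concern the pair $\mathcal S_r\subset\mathcal S$.

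We begin by showing that no margin forces all of $\mathcal S_r$ into one component of $\mathcal S$.

**Example 1.** Fix $r$ and $p$, take an integer $\ell\ge2\pi/r$, and let $w(z)=(1+rz/2)^\ell$. Consider a minimal single-input plant whose $p$ outputs have the transfer functions $w(1/\lambda)^j-1$, $1\le j\le p$. Then $\chi_K(\lambda)=\lambda^nF_K(1/\lambda)$, where
$$F_K=1+\sum_{j=1}^pk_j(w^j-1).$$
The zero gain and the $p$ unit vectors give $F_K=w^j$ for $j=0,\dots,p$. Their closed-loop poles lie in $\{0,-r/2\}$, so these gains belong to $\mathcal S_r$.

The path $z(t)=\frac2r(e^{\mathrm it/\ell}-1)$, $|t|\le\pi$, lies in $\overline{\mathbb D}$ and satisfies $w(z(t))=e^{\mathrm it}$. For $K\in\mathcal S$, the loop $F_K(z(t))$ therefore avoids $0$, and its winding number is locally constant in $K$. This number equals $j$ when $F_K=w^j$. Hence $\beta_0(\mathcal S_r,\mathcal S)\ge p+1$.

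### A. Connected components for SISO plants

**Theorem V.1.** *For $0<r<1$, the maximum of $\beta_0(\mathcal S_r,\mathcal S)$ over SISO plants of all orders is the number $\nu(r)$ in (1).*

*Proof.* We first prove the upper bound. Let $k_1<\dots<k_q$ be points of $\mathcal S_r$ in different components of $\mathcal S$. Since $\nu(r)\ge2$, we may assume $q\ge3$. Choose $\kappa_j\in(k_j,k_{j+1})\setminus\mathcal S$, and choose $r'<r$ such that every $k_j$ lies in $\mathcal S_{r'}$.

Write $\chi_k=a+kb$, where $b\neq0$ and $\deg b<\deg a$. A common root of $a$ and $b$ is a root of $\chi_{k_1}$, so it lies in $r'\mathbb D$. Hence
$$\varphi(z)=-\frac{a(r'/z)}{b(r'/z)}$$
maps $\mathbb D$ holomorphically into $X=\hat{\mathbb C}\setminus\{k_1,\dots,k_q\}$, with $\varphi(0)=\infty$. Since $\kappa_j\notin\mathcal S$, we have $\varphi(z_j)=\kappa_j$ for some $z_j$ with $|z_j|\le r'$.

Give $X$ its complete hyperbolic metric. Conjugation is an isometry, so the $q$ real arcs between consecutive punctures are geodesics. The upper half-plane is therefore isometric to an ideal $q$-gon $P$. Place $P$ in $\mathbb D$ so that the side through $\infty$ becomes $(-1,1)$, with $\infty$ at $0$. The remaining sides $\sigma_j$ correspond to the intervals $(k_j,k_{j+1})$. They subtend angles $\theta_j$ at $0$, and $\sum_j\theta_j=\pi$.

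Folding $X$ along the real axis maps it onto $P$, sides included, without increasing lengths. By the Schwarz–Pick lemma, $\varphi$ does not increase hyperbolic lengths either. The segment $[0,z_j]$ is thus carried to a path from $0$ to $\sigma_j$ of no greater length. So $\sigma_j$ contains a point of modulus at most $r'<r$.

The Euclidean distance from $0$ to $\sigma_j$ is $\tan((\pi-\theta_j)/4)$. Hence $\theta_j>\pi-4\arctan r$, and summing over $j$ gives
$$(q-1)(\pi-4\arctan r)<\pi. \tag{4}$$
This is equivalent to $q\le\nu(r)$.

For attainment, suppose first that $q=\nu(r)\ge3$. With $E=r\mathbb D$ we have $\psi(\lambda)=-r/\lambda$ and $\psi(Z)=\{0<|z|<r\}$. Divide the upper semicircle into $q-1$ equal arcs. By (4), every cap meets $\psi(Z)$, so Proposition III.6 applies. If $\nu(r)=2$, use Example 1 with $p=1$. ∎

In particular, $\nu(r)=2$ exactly when $r\le\sqrt2-1$. Also $\nu(1/2)=3$, $\nu(0.9)=15$, and $\nu(r)\sim\pi/(2(1-r))$ as $r\to1$.

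### B. Several inputs and outputs

**Theorem V.2.** *Let $0<r<1$.*

*(a) Every plant with $m$ inputs and $p$ outputs, of any order, satisfies*
$$\beta(\mathcal S_r,\mathcal S)\le\Big(\frac{N^{cN}}{1-r}\Big)^{mp}.$$
*If $\mu=1$, at most this many convex subsets of $\mathcal S$ suffice to cover $\mathcal S_r$.*

*(b) Some plant with $m$ inputs and $p$ outputs satisfies*
$$\beta_0(\mathcal S_r,\mathcal S)\ge\Big(\frac{\pi}{4mp\,(1-r)}\Big)^{mp}.$$

*Proof.* (a) The core of the test map $r/z$ contains all $\lambda$ with $|\lambda|\ge1/\varepsilon$. The rest of $\mathbb C\setminus\mathbb D$ is covered by the rings
$$s\le|\lambda|-r\le2s,\qquad s=2^j(1-r)\le1/\varepsilon,\quad j\ge0.$$
A closed disk of radius $s$ centered in such a ring avoids $r\mathbb D$. The ring is covered by $O(\varepsilon^{-2}(1+1/s))$ disks of radius $\varepsilon s$ centered in it, and these disks are cores. Summing over $j$ gives $\tau=O(\varepsilon^{-3}/(1-r))$. Now apply Theorem III.4.

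(b) Since $\pi-4\arctan r\le4(1-r)$, we have $\nu(r)\ge\pi/(4(1-r))$. If $\nu(r)\ge d$, combine Theorem V.1 with Proposition III.7. Otherwise the claimed bound is less than $1$, and any plant with $A=0$ satisfies it. ∎

### C. Convexity for small spectral radius

For a single input, Example 1 is extremal once $r$ is small enough.

**Theorem V.3.** *Let $m=1$ and $0<r\le\varepsilon_{p+1}$. For every plant with $p$ outputs, of any order, $\mathcal S_r$ is covered by at most $p+1$ convex subsets of $\mathcal S$. The maximum of $\beta_0(\mathcal S_r,\mathcal S)$ over these plants is exactly $p+1$.*

*Proof.* Here $N=p+1$. Put
$$f_K(z)=\det\big(I-(z/r)(A-BKC)\big).$$
These polynomials are affine in $K$ and satisfy $f_K(0)=1$. For $K\in\mathcal S_r$ they have no zero in $\overline{\mathbb D}$. By the last assertion of Lemma III.3, they lie in at most $p+1$ convex cones.

The preimages of these cones in gain space are convex. For $K$ in such a preimage, $f_K$ has no zero in $\varepsilon\overline{\mathbb D}$. The closed-loop spectral radius is then less than $r/\varepsilon\le1$, so $K\in\mathcal S$. Example 1 attains the bound. ∎

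By transposition, the same statement holds for plants with one output and $m$ inputs, with $m+1$ in place of $p+1$.

**Remark V.4.** Rescaling $A$ and $B$ extends these results to every level of the closed-loop spectral radius $\rho(K)$. For any $\gamma>0$, they bound the number of components of $\{\rho<\gamma\}$ on which $\rho$ falls below $r\gamma$. For a SISO plant, for instance, at most two such components reach below $(\sqrt2-1)\gamma$.

## VI. Conclusion

For fixed numbers of inputs and outputs, a plant of high order may have very many stabilizing components. Only a bounded number of them can contain a gain with a given pole margin. We have determined this number exactly for discrete time SISO plants, and up to a factor depending on $m$ and $p$ in general. Consequently every plant admits a list of initial gains, of length independent of its order, from which each gain with that margin can be reached along a stabilizing path.

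Our proofs do not give an efficient way to find such a list. They also leave open the optimal dependence of the constants on $m$ and $p$, and the largest threshold for which Theorem V.3 holds.
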